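\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{Newton-Type Optimal Thresholding for Ill-Conditioned Matrices:\\
Recovery Without the RIP and a Sharp Sparsity Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixing the measurements by an invertible matrix does not change the Newton direction of a sparse
least-squares problem, but it does change optimal $k$-thresholding, which minimizes the raw residual.
We ask whether the algorithms of Meng and Zhao, which combine the two, work for ill-conditioned
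matrices. For matrices with uniformly random right singular vectors and arbitrary singular values, we
prove that the relaxed algorithm NTROT with $k=6s$ recovers all $s$-sparse signals in $\R^n$ from
$O(s\log(n/s))$ measurements, at a linear rate that does not depend on the singular values. The matrix
need not have the restricted isometry property (RIP), because the convex relaxation can cancel the
leading singular directions. The factor $6$ can be replaced by any number above $3+2\sqrt2$. This
constant is sharp for contraction: below it, one iteration can multiply the error by $n^{1/4}$. Below the
factor $2$, all three algorithms of Meng and Zhao can fail from the zero initial point. The unrelaxed
algorithm NTOT has spurious fixed points even for $2$-sparse signals and large $k$, so the relaxation
succeeds where the operator it approximates fails.
\end{abstract}

\section{Introduction}

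In compressed sensing, a sparse signal $x\in\R^n$ is to be found from measurements $y=Ax+\eta$, where
$A\in\R^{m\times n}$, $m\ll n$, and $\eta$ is noise. A standard model for this task is
\begin{equation}\label{prob}
\min_z\{\|y-Az\|_2^2:\ \|z\|_0\le k\},
\end{equation}
where $\|z\|_0$ is the number of nonzero entries of $z$ and $k$ is an upper estimate of $s=\|x\|_0$.

Convex, greedy and thresholding methods for \eqref{prob} are surveyed in \cite{FR}. Iterative hard
thresholding \cite{BD} follows each gradient step by the operator $\mathcal H_k$, which keeps the $k$
entries of largest magnitude. The optimal $k$-thresholding of Zhao \cite{Z} keeps instead the $k$
entries that give the smallest residual. This is a binary problem, and in practice it is replaced by a
convex relaxation \cite{Z,ZL}. Meng and Zhao combined the Newton-type direction
$(A^TA+\epsilon I)^{-1}A^T(y-Ax^p)$ first with hard thresholding \cite{MZ20} and then with optimal
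thresholding \cite{MZ}. The second paper introduces the exact algorithm NTOT, its relaxation NTROT, and
the pursuit version NTROTP. It proves their convergence when the restricted isometry constants \cite{CT}
of $A$ satisfy $\delta_{2k}<0.5349$, $\delta_{3k}<0.2119$ and $\delta_{3k}<0.2$, respectively, for
suitable stepsizes and sufficiently large $\epsilon>\|A\|^2$. The guarantees in \cite{Z,ZL}, and those
for the compressed Newton direction in \cite{MZ25}, also assume the restricted isometry property (RIP)
of $A$.

However, the usual reason for computing a Newton direction is ill-conditioning. Suppose that $A=MG$,
where $G$ is Gaussian and the invertible matrix $M$ models blur, crosstalk or unequal gains. Then $A$
has the RIP if $M$ has a large stable rank \cite{KR}, but one dominant singular value destroys it.
The Newton direction with $\epsilon=0$ does not depend on $M$. Neither does $\mathcal H_k$, so Newton
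steps with hard thresholding are unaffected, as observed in \cite{QD}; see also \cite{LLM}. Optimal
thresholding compares the numbers $\|MG(x-z)\|_2$, and when $M$ is nearly of rank one it bases its
choice on essentially one measurement. Does it then bring back the ill-conditioning that the Newton
direction has removed?

The purpose of this paper is to answer this question. We use right-rotationally invariant matrices, a
standard model of ill-conditioned sensing \cite{RSF} that contains every product $MG$. The answer
depends on the algorithm and on the ratio $k/s$.
\begin{itemize}
\item If $k/s$ is at least a constant larger than $3+2\sqrt2\approx5.83$, then NTROT contracts the
error at every iteration, for all $s$-sparse signals and whatever the singular values are
(Theorem~\ref{main}). For small $\epsilon$ the contraction factor is $O(\sqrt{k\log(en/k)/m})$.
\item The constant $3+2\sqrt2$ is sharp for such an estimate (Theorem~\ref{sharp}). If $k/s$ is a
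constant below $2$, all three algorithms can fail from $x^0=0$ (Theorem~\ref{trap}).
\item Overestimating $s$ does not rescue NTOT (Theorem~\ref{exact}).
\end{itemize}

To our knowledge, Theorem~\ref{main} is the first guarantee for an optimal thresholding algorithm that
is free of the condition number. For gradient-based thresholding, overestimating the sparsity is a known
remedy for ill-conditioning, but the required ratio $k/s$ grows with the restricted condition number
\cite{JTK,LB}. Here a constant ratio suffices. One could reach the same order of measurements by
whitening $A$ and $y$ beforehand. Our results concern the algorithms as defined in \cite{MZ}, whose
thresholding step uses $A$ itself.

The proof shows that the relaxation can spend its $k-s$ spare units of weight to cancel the residual
exactly in the leading $q$ singular directions, where $q$ is of order $k\log(en/k)$. Its minimizer then
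obeys the error bound it would have if the singular values were capped at the $q$-th one. Capping them
explicitly is the Trim transform of \cite{CBM}. The cancellation is obtained by showing that a random
polytope contains a ball, in the spirit of the quotient property \cite{W}. In our setting the polytope
changes with the iterate.

Section 2 recalls the algorithms. Section 3 establishes the guarantee for NTROT in noisy settings, and
Section 4 proves the three negative results.

\section{Algorithms}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm,
$\otimes$ for the entrywise product and $\mathbf e_i$ for the coordinate vectors. For an index set
$\Omega$ with complement $\overline\Omega$, the vector $z_\Omega$ agrees with $z$ on $\Omega$ and
vanishes elsewhere. Let $\mathcal L_k(z)$ be the set of $k$ indices kept by $\mathcal H_k$, and let
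$\|z\|_{(k)}=\|\mathcal H_k(z)\|$. The vertices of the polytope
\[
\mathcal P=\Big\{w\in[0,1]^n:\ \sum_iw_i=k\Big\}
\]
are its binary points. Hence, for $w\in\mathcal P$, the vector $z\otimes w$ is a convex combination of
vectors $z_J$ with $|J|=k$.

Let $A$ have full row rank, let $\epsilon\ge0$, and put $W=(AA^T+\epsilon I)^{-1}$. Each algorithm starts
from a $k$-sparse point $x^0$ and at step $p$ computes
\begin{equation}\label{newton}
u^p=x^p+\lambda A^TW(y-Ax^p).
\end{equation}
For $\epsilon>0$ we have $A^TW=(A^TA+\epsilon I)^{-1}A^T$, so this is the step of \cite{MZ}. The case
$\epsilon=0$ is its limit. The next iterate is obtained as follows.
\begin{description}
\item[NTOT.] Let $w^p$ minimize $\|y-A(u^p\otimes w)\|$ over $w\in\mathcal P\cap\{0,1\}^n$, and set
$x^{p+1}=u^p\otimes w^p$.
\item[NTROT.] Let $w^p$ minimize $\|y-A(u^p\otimes w)\|$ over $w\in\mathcal P$, and set
$x^{p+1}=\mathcal H_k(u^p\otimes w^p)$.
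\item[NTROTP.] Take $w^p$ as in NTROT, and let $x^{p+1}$ minimize $\|y-Az\|$ subject to
$\supp(z)\subseteq\mathcal L_k(u^p\otimes w^p)$.
\end{description}
All results below hold for every choice of minimizers and every way of breaking ties.

\section{Theoretical Analysis}

We begin with the matrix model, which is in force for the rest of the paper.

\begin{definition}
A right-rotationally invariant matrix is $A=U\Sigma V^T$, where the orthogonal matrix $U$ and
$\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$, $\sigma_1\ge\dots\ge\sigma_m>0$, are fixed, and
$V=[v_1,\dots,v_m]$ is uniformly distributed among $n\times m$ matrices with orthonormal columns.
We assume that $m\le n/2$, and write $V_j=[v_1,\dots,v_j]$.
\end{definition}
A product $MG$ with Gaussian $G$ has this form after conditioning on $U$ and $\Sigma$. Put
\begin{equation}\label{par}
f_i=\frac{\sigma_i^2}{\sigma_i^2+\epsilon},\qquad
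\lambda=\frac n{\sum_if_i},\qquad
r=\frac{\sum_if_i^2}{f_1^2},\qquad L=\log\frac{en}k,\qquad \ell=kL.
\end{equation}
This stepsize $\lambda$ is used unless stated otherwise. The number $r$ is the stable rank of
$B=A^TWA=\sum_if_iv_iv_i^T$. Our only assumption on the spectrum is
\begin{equation}\label{H}
r\ge K\ell
\end{equation}
for a large constant $K$. If $\epsilon\le\sigma_j^2$, then $r\ge j/4$. So for $0\le\epsilon\le\sigma_m^2$,
the condition \eqref{H} follows from $m\ge4Kk\log(en/k)$, whatever $\sigma_1/\sigma_m$ is.

To describe the error of the Newton step, define
\[
\chi=\frac{\sum_if_i^2}{(\sum_if_i)^2},\qquad \nu=\sqrt{\chi-\frac1n},\qquad \beta=\nu\sqrt\ell,\qquad
E=\frac{\lambda B-I}{\nu}.
\]
Then \eqref{newton} reads
\begin{equation}\label{err}
u^p-x=\nu E(x-x^p)+\lambda A^TW\eta .
\end{equation}
The Cauchy--Schwarz inequality gives $\chi\ge1/m\ge2/n$, and $\sum_if_i\ge rf_1$ gives $\chi\le1/r$.
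Also $\|\lambda B-I\|\le\lambda f_1=n\sqrt{\chi/r}$. Therefore
\begin{equation}\label{facts}
\frac1n\le\frac\chi2\le\nu^2\le\frac1r,\qquad \tr E=0,\qquad \|E\|_F=n,\qquad
\|E\|\le n\sqrt{\frac2r},\qquad \nu\|E\|\le\frac nr .
\end{equation}
Noise is measured in the norm $\|\eta\|_*=(\lambda\,\eta^TW\eta)^{1/2}$.

\medskip\noindent\textbf{Convention.}
The proofs use a small parameter $\theta>0$. Constants in $O(\cdot)$ are absolute, and $K$ is taken
sufficiently large in terms of $\theta$. Since $n\ge2r\ge2K\ell$, this makes $L$ as large, and $\ell/r$
and $\beta$ as small, as we wish in terms of $\theta$. We set
\[
q=\lceil\theta^2\ell\rceil,\qquad \mathcal G=\{\sqrt n\,V_q\xi:\ \xi\in\R^q,\ \|\xi\|=1\},
\]
and we may assume that $3k\le q\le r/2$.

\subsection{Properties of the singular vectors}

Two standard inequalities are needed. By \cite[Lemma 2.2]{DG}, for a fixed unit vector $z$,
\begin{equation}\label{DG}
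\Pb(n\|V_j^Tz\|^2\ge tj)\le(te^{1-t})^{j/2}\ \ (t>1),\qquad
\Pb(n\|V_j^Tz\|^2\le tj)\le(te^{1-t})^{j/2}\ \ (t<1).
\end{equation}
For a standard Gaussian vector $\gamma$, a symmetric matrix $M$ and $t\ge0$,
\begin{equation}\label{chaos}
\Pb\big(|\gamma^TM\gamma-\tr M|>2\|M\|_F\sqrt t+2\|M\|t\big)\le2e^{-t}.
\end{equation}
This is Bernstein's inequality applied after diagonalizing $M$; see \cite[Example 2.12]{BLM}.
Recall also that the unit sphere of $\R^j$ has a $\tau$-net with at most $(1+2/\tau)^j$ points.

\begin{lemma}\label{lem1}
There are $a,b>0$, depending only on $\theta$, such that with probability at least $1-2e^{-q}$:
\begin{itemize}
\item[(i)] $n\|V_j^Tz\|^2\le96(j+\ell)\|z\|^2$ for all $j\le m$ and all $3k$-sparse $z$;
\item[(ii)] $a^2j\|z\|^2\le n\|V_j^Tz\|^2\le b^2j\|z\|^2$ for all $q\le j\le m$ and all $k$-sparse $z$.
\end{itemize}
\end{lemma}
\pf
Take a $1/2$-net of unit vectors on each support of size $3k$. There are at most $e^{5\ell}$ points in
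all. By \eqref{DG}, a given point satisfies $n\|V_j^Tz\|^2\ge24(j+\ell)$ with probability at most
$e^{-6(j+\ell)}$. Summing over the points and over $j$, we find that (i) fails with probability at most
$e^{-\ell}$. Item (i) gives the upper bound in (ii) with $b^2=96(1+\theta^{-2})$.

For the lower bound, let $0<\tau<1$ and take a $\tau/(2b)$-net on each support of size $k$. For $j\ge q$
we have $\ell\le j/\theta^2$ and $k\le j/2$. By \eqref{DG}, the probability that some point satisfies
$n\|V_j^Tz\|^2\le\tau^2j$ is at most
\[
e^\ell(5b/\tau)^k(e\tau^2)^{j/2}\le\big(5e^{1+2/\theta^2}b\tau\big)^{j/2}\le e^{-2j}
\]
if $\tau=\tau(\theta)$ is small. Summing over $j\ge q$ and using the upper bound to pass from the net to
all vectors gives (ii) with $a=\tau/2$.
\epf

The next lemma is the source of the sharp constant. It describes the planar points $(g_j,(Eh)_j)$. Many
of them lie near or beyond the circle of radius $\sqrt{2L}$, but, up to a diagonal term, a small set
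containing $\supp(h)$ cannot lie outside this circle on average.

\begin{lemma}\label{lem2}
With probability at least $1-4e^{-q}$, the conclusions of Lemma~\ref{lem1} hold and every
$g\in\mathcal G$ has the following properties.
\begin{itemize}
\item[(i)] If $|\Omega|\le3k$ and $h$ is a unit vector supported in $\Omega$, then
\begin{equation}\label{master}
\|g_\Omega\|^2+\|(Eh)_\Omega\|^2-\tfrac12(h^TEh)^2\le2|\Omega|L+O(\theta\ell).
\end{equation}
\item[(ii)] If $h$ is a $2k$-sparse unit vector and $(\phi,\psi)\in\{(1,1),(\sqrt2,0),(0,\sqrt2)\}$, then
at least $3k$ indices $j$ satisfy $g_j\ge(\phi-O(\theta))\sqrt L$ and
$(Eh)_j\ge(\psi-O(\theta))\sqrt L$.
\end{itemize}
\end{lemma}
\pf
\emph{Step 1: one pair $(g,h)$.} Fix a unit vector $\xi\in\R^q$ and a $3k$-sparse unit vector $h$, and
let $g=\sqrt nV_q\xi$. Condition on $V_q$, and put $\Pi=I-V_qV_q^T$ and $\hat h=\Pi h/\|\Pi h\|$. On the
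range of $\Pi$, the matrix $E$ is a uniformly random orthogonal conjugate of a fixed diagonal matrix $D$
of order $n-q$. By \eqref{facts},
\[
\|D\|\le n\sqrt{2/r},\qquad |\tr D|\le qn\sqrt{2/r},\qquad n^2(1-2q/r)\le\|D\|_F^2\le n^2 .
\]
Write $E\hat h=\alpha\hat h+\varrho\omega$, where $\varrho\ge0$ and $\omega\perp\hat h$ is a unit vector.
The pair $(\alpha,\alpha^2+\varrho^2)$ is distributed as
$(\gamma^TD\gamma,\gamma^TD^2\gamma)/\|\gamma\|^2$. Let $\Pi'$ be the projection onto the orthogonal
complement of $v_1,\dots,v_q,h$. By rotation invariance, $\omega$ is uniform on the unit sphere of the
range of $\Pi'$ and independent of $(\alpha,\varrho)$. On an enlarged probability space we may thus write
\[
g=\sqrt n\,\gamma'/\|\gamma'\|,\qquad \omega=\Pi'\gamma''/\|\Pi'\gamma''\|,
\]
where $\gamma',\gamma''$ are standard Gaussian vectors in $\R^n$ and $\gamma''$ is independent of
$(V_q,\gamma')$. By \eqref{chaos} with $t=20\ell$, except with probability $O(e^{-20\ell})$,
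\begin{equation}\label{norms}
\varrho,\ \|\gamma'\|,\ \|\Pi'\gamma''\|=(1+O(\theta))\sqrt n,\qquad
\|\gamma''-\Pi'\gamma''\|^2=O(\ell).
\end{equation}
Moreover,
\begin{equation}\label{rep}
Eh=\alpha h+\|\Pi h\|\varrho\,\omega+d,\qquad d=(E-\alpha I)V_qV_q^Th .
\end{equation}
The vector $d$ lies in the range of $V_q$. Hence, whenever Lemma~\ref{lem1}(i) holds,
\begin{equation}\label{rem}
\|\Pi h\|=1+O(\theta),\qquad \|d\|_{(3k)}=O(\|E\|\ell/n)=O(\ell/\sqrt r)\le\theta\sqrt\ell .
\end{equation}

\emph{Step 2: proof of (i).} Fix also $\Omega\supseteq\supp(h)$ with $|\Omega|\le3k$. Put
$Z_1=\|g_\Omega\|^2$, $Z_2=n\|\omega_\Omega\|^2$ and $Z_3=\alpha^2/2$. Apply \eqref{chaos} to the
numerators in the representations above, and with $t=20\ell$ to the denominators. For $Z_1$ and $Z_2$ the
matrix in the numerator is positive semidefinite, with norm at most $1$ and trace at most $3k$. For $Z_3$
we get $|\alpha|\le2\sqrt t+O(\theta\sqrt\ell)$. So there is an absolute constant $C_1$ such that
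$Y_i=\max\{0,Z_i/2-C_1\theta\ell\}$ satisfies
\[
\Pb(Y_i\ge t)\le4e^{-t}\qquad(0\le t\le20\ell).
\]
For $i=2,3$ this holds conditionally on $V_q$. Given $V_q$, the variable $Y_1$ is constant and $Y_2,Y_3$
are independent. Let $t=\lceil|\Omega|L+3\theta\ell\rceil$. If $Y_1+Y_2+Y_3\ge t+3$, there are
nonnegative integers $t_i\le Y_i$ with sum $t$. Thus this event has probability at most
$64(t+1)^2e^{-t}$.

Outside this event, $Z_1+Z_2+Z_3\le2|\Omega|L+O(\theta\ell)$. Since $h^T\omega_\Omega=h^T\omega=0$,
\eqref{norms}--\eqref{rem} show that the left side of \eqref{master} then equals
$Z_1+Z_2+Z_3+O(\theta\ell)$. So \eqref{master} holds for this triple $(\Omega,\xi,h)$.

There are at most $(en/j)^j\le e^{jL+k}$ sets $\Omega$ of size $j$. For each of them, let $\xi$ and $h$ run
through $\theta$-nets, which gives at most $(3/\theta)^{q+3k}\le e^{\theta\ell}$ pairs. The total failure
probability is $O(\ell^3)e^{k-2\theta\ell}+O(e^{-10\ell})\le e^{-q}$. The left side of \eqref{master} is at
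least $\|g_\Omega\|^2+\frac12\|(Eh)_\Omega\|^2$. Hence the bound on the nets implies that the linear maps
$\xi\mapsto g_\Omega$ and $h\mapsto(Eh)_\Omega$, for $h$ supported in $\Omega$, have norm $O(\sqrt\ell)$.
Passing from the nets to arbitrary $\xi,h$ therefore changes the left side by $O(\theta\ell)$. This proves
(i). Splitting $h$ into two parts if necessary, we also obtain
\begin{equation}\label{crude}
\|g\|_{(3k)}=O(\sqrt\ell),\qquad \|Eh\|_{(k)}=O(\sqrt\ell)\|h\|\qquad(g\in\mathcal G,\ \|h\|_0\le3k).
\end{equation}

\emph{Step 3: proof of (ii).} Return to a fixed pair, and let $t=\sqrt{(1-\theta)L}$. The number of indices
with $\gamma'_j\ge\phi t$ and $\gamma''_j\ge\psi t$ is binomial. As $\phi^2+\psi^2=2$, its mean is at least
an absolute positive constant times $ne^{-t^2}/L=ke^{\theta L-1}/L$. This exceeds $200\ell$ when $L$ is
large. By Chernoff's bound, there are at least $100\ell$ such indices with probability at least
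$1-e^{-25\ell}$.

Discard the indices in $\supp(h)$ and those at which $d$ or $\gamma''-\Pi'\gamma''$ exceeds
$\theta\sqrt L$ in magnitude. By \eqref{norms} and \eqref{rem}, we lose $O(k/\theta^2)\le\ell$ indices.
By \eqref{rep}, the others satisfy both inequalities of (ii). A union bound over the three pairs
$(\phi,\psi)$ and over $\theta$-nets for $(\xi,h)$, which have at most $e^{3\ell}$ elements, costs less than
$e^{-q}$. Finally, by \eqref{crude}, passing from a net point to an arbitrary pair changes $g$ and $Eh$ by
vectors whose $\|\cdot\|_{(k)}$ norms are $O(\theta\sqrt\ell)$. Outside $2k$ coordinates, these changes are
$O(\theta\sqrt L)$.
\epf

It follows from \eqref{crude} that
\begin{equation}\label{iso}
\|Ah\|_*^2=\lambda h^TBh=\|h\|^2+\nu h^TEh=(1+O(\beta))\|h\|^2\qquad(\|h\|_0\le2k).
\end{equation}
Thus $A$ is nearly isometric on sparse vectors for the norm $\|\cdot\|_*$. The thresholding step, however,
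uses the Euclidean norm, for which no such bound is available.

\subsection{Guaranteed performance of NTROT with noise}

Define the capped matrix and the capped noise by
\[
\widetilde\Sigma=\operatorname{diag}(\tilde\sigma_i),\quad
\tilde\sigma_i=\min\{1,\sigma_i/\sigma_q\},\quad
\zeta=\Sigma^{-1}U^T\eta,\quad
\widetilde A=\frac{\sqrt n\,\widetilde\Sigma V^T}{\|\widetilde\Sigma\|_F},\quad
\tilde\eta=\frac{\sqrt n\,\widetilde\Sigma\zeta}{\|\widetilde\Sigma\|_F}.
\]
They are used only in the analysis. With $\tilde\sigma_{m+1}=0$, we have
$\|\widetilde\Sigma V^Tz\|^2=\sum_{j\ge q}(\tilde\sigma_j^2-\tilde\sigma_{j+1}^2)\|V_j^Tz\|^2$ and
$\|\widetilde\Sigma\|_F^2=\sum_{j\ge q}(\tilde\sigma_j^2-\tilde\sigma_{j+1}^2)j$. So
Lemma~\ref{lem1}(ii) gives, for every $\Sigma$,
\begin{equation}\label{trim}
a\|z\|\le\|\widetilde Az\|\le b\|z\|\qquad(\|z\|_0\le k).
\end{equation}

\begin{lemma}\label{lem3}
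Assume \eqref{trim}. Let $y=Ax+\eta$, where $S=\supp(x)$ has at most $k$ elements, and let $u=x+\Delta$.
Suppose that some $\bar w\in\mathcal P$ satisfies
\begin{equation}\label{cancel}
\bar w_i=1\ \ (i\in S),\qquad V_q^T(\Delta\otimes\bar w)=(\zeta_1,\dots,\zeta_q)^T .
\end{equation}
Then every minimizer $w$ of $\|y-A(u\otimes w)\|$ over $\mathcal P$ satisfies
\[
\|\mathcal H_k(u\otimes w)-x\|\le2\Big(1+\frac ba\Big)\|\Delta\|_{(k)}+\frac2a\|\tilde\eta\|.
\]
\end{lemma}
\pf
For any $z$ we have $y-Az=U\Sigma t(z)$, where $t(z)=V^T(x-z)+\zeta$. Also
$\sigma_q\|\widetilde\Sigma t\|\le\|\Sigma t\|$, with equality if the first $q$ entries of $t$ vanish. By
\eqref{cancel}, they vanish for $t(\bar z)$, where $\bar z=u\otimes\bar w=x+\Delta\otimes\bar w$. With
$z=u\otimes w$, optimality gives
\[
\sigma_q\|\widetilde\Sigma t(z)\|\le\|\Sigma t(z)\|\le\|\Sigma t(\bar z)\|
=\sigma_q\|\widetilde\Sigma t(\bar z)\|.
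\]
Since $\Delta\otimes\bar w$ is a convex combination of vectors $\Delta_J$ with $|J|=k$, this yields
\[
\|\widetilde A(x-z)+\tilde\eta\|\le\|\tilde\eta-\widetilde A(\Delta\otimes\bar w)\|
\le\|\tilde\eta\|+b\|\Delta\|_{(k)} .
\]
In the same way, $z_{\overline S}=\Delta_{\overline S}\otimes w$ satisfies
$\|z_{\overline S}\|\le\|\Delta\|_{(k)}$ and $\|\widetilde Az_{\overline S}\|\le b\|\Delta\|_{(k)}$. Hence
$a\|x-z_S\|\le2\|\tilde\eta\|+2b\|\Delta\|_{(k)}$. Finally,
$\|\mathcal H_k(z)-z\|\le\|z_{\overline S}\|$, so
$\|\mathcal H_k(z)-x\|\le\|z_S-x\|+2\|z_{\overline S}\|$.
\epf

We can now prove the main result.

\begin{theorem}\label{main}
For every $0<\mu<3-2\sqrt2$ there are $K,C,c>0$, depending only on $\mu$, such that under \eqref{H} the
following holds with probability at least $1-4e^{-c\ell}$. For every $x$ with $\|x\|_0\le\mu k$, every
$y=Ax+\eta$ and every $k$-sparse $x^0$, the NTROT iterates satisfy
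\begin{equation}\label{contr}
\|x^{p+1}-x\|\le\rho\|x^p-x\|\qquad\text{whenever}\quad\|x^p-x\|\ge C\beta^{-2}\|\eta\|_*,
\end{equation}
where
\[
\rho=C\beta\le C\sqrt{\frac{k\log(en/k)}r}\le\frac12 .
\]
In particular, if $\eta=0$, then $\|x^p-x\|\le\rho^p\|x^0-x\|$ for all $p$.
\end{theorem}
\pf
Work on the event of Lemma~\ref{lem2}. The assumption on $\mu$ says that $\kappa=1-\mu-2\sqrt\mu$ is
positive. Let $S=\supp(x)$, $\Omega=S\cup\supp(x^p)$ and $h=x-x^p$. Let $\Delta=u^p-x$. We shall verify
\eqref{cancel} by a separation argument. Fix $g\in\mathcal G$.

We first bound the contribution of $S$ to $g^TEh$. Suppose that $g_S\ne0$, and put $\hat g=g_S/\|g_S\|$,
$X=\|g_S\|^2$, $Y=\|(E\hat g)_\Omega\|^2$ and $\alpha=\hat g^TE\hat g$. Apply \eqref{master} to the vector
$\hat g$, once with the set $S$ and once with $\Omega$. Since $\|(E\hat g)_S\|\ge|\alpha|$, we get
\[
X+\tfrac12\alpha^2\le2\mu\ell+O(\theta\ell),\qquad
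X+Y-\tfrac12\alpha^2\le2(1+\mu)\ell+O(\theta\ell).
\]
Adding these gives $Y\le(2+4\mu)\ell-2X+O(\theta\ell)$. The function $X((2+4\mu)\ell-2X)$ increases for
$X\le(\frac12+\mu)\ell$, and $X\le2\mu\ell+O(\theta\ell)$. Hence $XY\le(4\mu+O(\theta))\ell^2$. As $E$ is
symmetric and $h$ is supported in $\Omega$,
\[
|g_S^TEh|\le\sqrt{XY}\,\|h\|\le\big(2\sqrt\mu+O(\sqrt\theta)\big)\ell\|h\|.
\]
The last bound is trivial if $g_S=0$.

By Lemma~\ref{lem2}(ii) with $(\phi,\psi)=(1,1)$, there are $k-|S|\ge(1-\mu)k$ indices outside $S$ with
$g_j(Eh)_j\ge(1-O(\theta))L\|h\|$. Let $J$ consist of these indices and $S$. Fixing $\theta$ small in terms
of $\mu$, we obtain
\begin{equation}\label{gain}
g_J^TEh\ge\big(\kappa-O(\sqrt\theta)\big)\ell\|h\|\ge\tfrac12\kappa\ell\|h\|.
\end{equation}

Now assume that $\|\eta\|_*\le c_0\beta^2\|h\|$, with $c_0$ small in terms of $\mu$. For a $k$-sparse unit
vector $z$, \eqref{iso} gives $|\lambda z^TA^TW\eta|\le\|Az\|_*\|\eta\|_*\le2\|\eta\|_*$. Using \eqref{err},
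\eqref{crude}, \eqref{gain} and $\beta\sqrt\ell=\nu\ell$, we find that
\begin{equation}\label{two}
\|\Delta\|_{(k)}=O(\beta)\|h\|,\qquad g^T\Delta_J\ge R:=\tfrac14\kappa\nu\ell\|h\|.
\end{equation}
Such a set $J\supseteq S$ of size $k$ exists for every $g\in\mathcal G$. Thus the compact convex set
\[
\{\sqrt n\,V_q^T(\Delta\otimes w):\ w\in\mathcal P,\ w_i=1\text{ for }i\in S\}\subset\R^q
\]
has support function at least $R$ in every unit direction. It therefore contains the ball of radius $R$
about the origin.

It remains to estimate $\zeta$. Since $q\le r/2$, we have
$f_q\sum_if_i\ge\sum_{i>q}f_i^2\ge\frac12\sum_if_i^2$, so that $\sum_if_i/f_q\le2/\chi\le2/\nu^2$. Also
$\tilde\sigma_i^2\le f_i/f_q$ for all $i$, and $\|\eta\|_*^2=\lambda\sum_if_i\zeta_i^2$. Consequently
\[
\sqrt n\,\|\widetilde\Sigma\zeta\|\le\sqrt2\,\|\eta\|_*/\nu\le\sqrt2\,c_0\nu\ell\|h\|\le R .
\]
In particular, $\sqrt n(\zeta_1,\dots,\zeta_q)^T$ lies in the ball, which proves \eqref{cancel}. Moreover
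$\|\tilde\eta\|\le R/\sqrt q\le\beta\|h\|/\theta$. Lemma~\ref{lem3} and \eqref{two} now give \eqref{contr},
with a constant $C\ge1/c_0$ that depends only on $\mu$. Increasing $K$ so that $K\ge4C^2$ makes
$\rho\le1/2$.
\epf

Since $1/6<3-2\sqrt2$, one may take $k=6s$. For $\epsilon\le\sigma_m^2$, NTROT then recovers all $s$-sparse
signals from $O(s\log(n/s))$ measurements, which is the order that any stable recovery method needs
\cite[Chapter 11]{FR}. For $\epsilon=0$ we have $\lambda=n/m$ and $r=m$, and $E$ does not depend on
$\Sigma$. In that case a single event for $V$ serves all ordered spectra simultaneously.

The estimate \eqref{contr} says nothing about steps taken below the noise level. This is handled by
returning the iterate with the smallest weighted residual.

\begin{corollary}
In the setting of Theorem~\ref{main}, let $\hat x$ minimize $\|y-Ax^p\|_*$ among $x^0,\dots,x^P$. Then
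\[
\|\hat x-x\|\le2\rho^P\|x^0-x\|+(2C\beta^{-2}+3)\|\eta\|_* .
\]
\end{corollary}
\pf
By \eqref{contr}, some $p\le P$ satisfies
$\|x^p-x\|\le\max\{\rho^P\|x^0-x\|,\,C\beta^{-2}\|\eta\|_*\}$. By \eqref{iso},
\[
\|\hat x-x\|/\sqrt2\le\|A(\hat x-x)\|_*\le\|A(x^p-x)\|_*+2\|\eta\|_*\le\sqrt2\|x^p-x\|+2\|\eta\|_*,
\]
and the claim follows.
\epf

Here $\beta^{-2}\le2m/\ell$, which is bounded when $m$ is of order $k\log(en/k)$. A signal that is only
approximately sparse is covered by including the image of its tail in $\eta$.

\section{Limits of the Guarantee}

We now show that the sparsity ratio and the relaxation are both needed. One large singular value suffices
for all the examples. Throughout this section $\eta=0$.

\subsection{Sharpness of the sparsity ratio}

In this subsection we assume \eqref{H}, $k\ge K$ and $\sigma_1\ge n^3\sigma_2$. In particular
$L\le\theta\ell$. Let $g=\sqrt nv_1\in\mathcal G$, and let $i_0$ minimize $|g_i|$. Representing $v_1$ as a
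normalized Gaussian vector shows that $|g_{i_0}|\le n^{-3/4}$ with probability tending to $1$ as
$n\to\infty$. We work on the intersection of this event with that of Lemma~\ref{lem2}. It has probability
at least $0.99$ when $K$ is large.

The next lemma says that if the leading direction cannot be cancelled, the thresholding step spends all its
weight on that direction and drops the entry $i_0$.

\begin{lemma}\label{lem4}
Fix $0<\mu\le1$ and $\kappa>0$, and let $\theta$ be small in terms of them. Let $h^0$ be a unit vector with
support $T$, $|T|\le k$. Let $\Lambda$ be a set of $\lfloor\mu k\rfloor-1$ indices outside $T\cup\{i_0\}$
such that $g_i\ge\sqrt L/2$ on $\Lambda$ and
\begin{align}
\|g_\Lambda\|^2+\|(Eh^0)_\Lambda\|^2&\ge2(|\Lambda|+|T|)L-O(\theta\ell),\label{sat}\\
-g_\Lambda^TEh^0&\ge(1-\mu+\kappa)\ell.\label{def}
\end{align}
Let $x$ be supported on $\Lambda\cup\{i_0\}$, with $1\le x_{i_0}\le2n^{1/4}$ and
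$x_i=\nu(|(Eh^0)_i|+2\sqrt L)$ for $i\in\Lambda$. Then $\|x_\Lambda\|=O(\beta)$. Moreover, if $x^p$ is
$k$-sparse and $\|x-x^p-h^0\|\le\theta$, then for each of the three algorithms
\[
\supp(w^p)\subseteq\{j:\ g_ju^p_j>\nu L/4\},
\]
and the set on the right does not contain $i_0$.
\end{lemma}
\pf
The bound on $x_\Lambda$ follows from \eqref{crude}. Let $\alpha=(h^0)^TEh^0$. Subtract \eqref{sat} from
\eqref{master} with $\Omega=\Lambda\cup T$. Since $\|(Eh^0)_T\|\ge|\alpha|$, we get $\alpha^2=O(\theta\ell)$.
Next let $J'$ be disjoint from $\Lambda$, with $|J'|\le k$. The same subtraction with
$\Omega=\Lambda\cup T\cup J'$ gives
\begin{equation}\label{cap}
g_{J'}^TEh^0\le\tfrac12\big(\|g_{J'}\|^2+\|(Eh^0)_{J'}\|^2\big)\le|J'|L+O(\theta\ell).
\end{equation}

Write $h=x-x^p$, $u=u^p=x+\nu Eh$ and $\bar u=x+\nu Eh^0$. Note that $g_i\bar u_i\ge\nu L$ on $\Lambda$,
and that $|g_{i_0}x_{i_0}|\le2n^{-1/2}\le2\nu$. For any $J$ with $|J|=k$, \eqref{def} and \eqref{cap} give
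\begin{align*}
g^T(x-\bar u_J)&=g^T(x-\bar u_\Lambda)+g^T\bar u_{\Lambda\setminus J}-g^T\bar u_{J\setminus\Lambda}\\
&\ge\nu\big[(1-\mu+\kappa)\ell+|\Lambda\setminus J|L-|J\setminus\Lambda|L-O(\theta\ell)\big]
=\nu(\kappa-O(\theta))\ell,
\end{align*}
because $|J\setminus\Lambda|-|\Lambda\setminus J|=k-|\Lambda|$. By \eqref{crude}, replacing $\bar u$ by $u$
changes the left side by $O(\theta\nu\ell)$. Taking convex combinations, we conclude that
\begin{equation}\label{short}
g^T(x-u\otimes w)\ge\nu\qquad\text{for all }w\in\mathcal P .
\end{equation}

By Lemma~\ref{lem2}(ii), there is a set $F$ of $k$ indices outside $\supp(x)$ on which
$g_ju_j=\nu g_j(Eh)_j\ge\nu L/2$. On the other hand,
$g_{i_0}u_{i_0}\le2\nu+O(n^{-3/4}\nu\sqrt\ell)\le\nu L/4$.

Suppose that $w^p_i>0$ and $g_iu_i\le\nu L/4$ for some $i$. Then $i\notin F$, so $w^p_j<1$ for some
$j\in F$. Move the weight $\tau=\min\{w^p_i,1-w^p_j\}$ from $i$ to $j$. The new vector is in $\mathcal P$,
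and it is binary if $w^p$ is. With $z=u\otimes w$, the squared residual is
\[
\frac{\sigma_1^2}n\big(g^T(x-z)\big)^2+\sum_{l\ge2}\sigma_l^2\big(v_l^T(x-z)\big)^2 .
\]
The move lowers $g^T(x-z)$ by at least $\tau\nu L/4$. By \eqref{short}, the first term therefore falls by at
least $\sigma_1^2\tau\nu^2/n\ge n^4\sigma_2^2\tau$. By \eqref{facts}, $\|x\|\le n$ and $\|u\|\le n$, so the
second term rises by at most $4n^2\sigma_2^2\tau$. This contradicts the optimality of $w^p$.
\epf

Since $w^p$ has at least $k$ nonzero entries and $u^p$ does not vanish on $\supp(w^p)$, the lemma also gives
$\mathcal L_k(u^p\otimes w^p)\subseteq\supp(w^p)$. Hence $x^{p+1}_{i_0}=0$ for all three algorithms.

\begin{theorem}\label{sharp}
For every $3-2\sqrt2<\mu\le1$ there is $K$ with the following property. If \eqref{H} holds, $k\ge K$ and
$\sigma_1\ge n^3\sigma_2$, then with probability at least $0.99$ there are a signal $x$ with
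$\|x\|_0\le\mu k$ and a $k$-sparse $x^0\ne x$ for which NTOT, NTROT and NTROTP all give
\[
\|x^1-x\|\ge n^{1/4}\|x^0-x\|.
\]
\end{theorem}
\pf
By Lemma~\ref{lem2}(ii), choose a set $\Lambda$ of $\lfloor\mu k\rfloor-1$ indices other than $i_0$ on
which $g_i\ge(\sqrt2-O(\theta))\sqrt L$. Put $\hat g=g_\Lambda/\|g_\Lambda\|$. By the same lemma, choose a
set $T$ of $k-1$ indices outside $\Lambda\cup\{i_0\}$ on which
$(E\hat g)_j\ge(\sqrt2-O(\theta))\sqrt L$. Let $h^0=-(E\hat g)_T/\|(E\hat g)_T\|$. Then
\[
\|g_\Lambda\|\ge(\sqrt{2\mu}-O(\theta))\sqrt\ell,\qquad
\|(Eh^0)_\Lambda\|\ge-\hat g^TEh^0=\|(E\hat g)_T\|\ge(\sqrt2-O(\theta))\sqrt\ell .
\]
This gives \eqref{sat}, and also $-g_\Lambda^TEh^0\ge(2\sqrt\mu-O(\theta))\ell$. So \eqref{def} holds with
$\kappa=(2\sqrt\mu+\mu-1)/2>0$.

Take $x$ as in Lemma~\ref{lem4} with $x_{i_0}=2n^{1/4}$, and let $x^0=x_{i_0}\mathbf e_{i_0}-h^0$. Then
$x^0$ is $k$-sparse and $x-x^0=h^0+x_\Lambda$ has norm between $1$ and $2$. The lemma applies and gives
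$x^1_{i_0}=0$. Hence $\|x^1-x\|\ge2n^{1/4}$.
\epf

Theorems \ref{main} and \ref{sharp} show that $s/k=3-2\sqrt2$ is the exact boundary for a contraction
estimate that is uniform in the spectrum. For $s/k>1/2$ the failure can be permanent. This range includes
the customary choice $k=s$.

\begin{theorem}\label{trap}
For every $1/2<\mu\le1$ there is $K$ with the following property. If \eqref{H} holds, $k\ge K$ and
$\sigma_1\ge n^3\sigma_2$, then with probability at least $0.99$ there is a signal $x\neq0$ with
$\|x\|_0\le\mu k$ such that NTOT and NTROT, started at $x^0=0$, satisfy
\[
\|x^p-x\|\ge0.99\|x\|\qquad\text{for all }p.
\]
The same holds for NTROTP if $\sigma_2=\dots=\sigma_m$.
\end{theorem}
\pf
Let $h^0=\mathbf e_{i_0}$. Lemma~\ref{lem2}(ii), applied to $-h^0$, gives a set $\Lambda$ of
$\lfloor\mu k\rfloor-1$ indices other than $i_0$ on which both $g_i$ and $-(Eh^0)_i$ are at least
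$(1-O(\theta))\sqrt L$. Then \eqref{sat} holds, and so does \eqref{def} with $\kappa=\mu-1/2$. Take $x$ as in
Lemma~\ref{lem4} with $x_{i_0}=1$. For $\theta\le0.02$, it suffices to prove by induction that
$\|x^p\|\le\theta/2$.

If $\|x^p\|\le\theta/2$, the lemma applies. The set $J=\mathcal L_k(u^p\otimes w^p)$ therefore misses $i_0$,
and $g_ju^p_j>\nu L/4$ on $J$. By \eqref{crude},
\[
\|u^p_J\|\le\|x_\Lambda\|+\nu\|E(x-x^p)\|_{(k)}=O(\beta).
\]
For NTOT and NTROT we have $\|x^{p+1}\|\le\|u^p_J\|$, which completes the induction.

For NTROTP, the inequality $g^Tu^p_J\ge\nu\ell/4$ implies $1/\|g_J\|=O(\ell^{-1/2})$. Also
$|g^Tx|=O(\beta\sqrt\ell)$. Thus $z=(g^Tx)g_J/\|g_J\|^2$ is supported in $J$, has norm $O(\beta)$, and
satisfies $x-z\perp v_1$. When $\sigma_2=\dots=\sigma_m$, every vector $d$ satisfies
$\|Ad\|^2\ge(\sigma_2^2+\epsilon)d^TBd$, with equality if $d\perp v_1$. The optimality of $x^{p+1}$ therefore
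gives $\|A(x-x^{p+1})\|_*\le\|A(x-z)\|_*$. By \eqref{iso},
\[
1+\|x_\Lambda-x^{p+1}\|^2=\|x-x^{p+1}\|^2\le(1+O(\beta))\|x-z\|^2=1+O(\beta).
\]
Hence $\|x^{p+1}\|=O(\sqrt\beta)\le\theta/2$.
\epf

\subsection{Failure of NTOT}

The cancellation \eqref{cancel} uses fractional weights. With binary weights, a wrong support that happens
to fit the leading direction exactly can beat every support containing the true one. The next result does
not assume \eqref{H}.

\begin{theorem}\label{exact}
Let $k\ge3$ and $k+2\le m\le n/2$. Fix $\epsilon\ge0$ and $\sigma_2,\dots,\sigma_m$. Let $\lambda$ be either a
fixed positive number or given by \eqref{par}. For almost every $V$ there are a $2$-sparse signal $x\ne0$ and
a $k$-sparse $x^0$, with disjoint supports, such that for all sufficiently large $\sigma_1$ the NTOT
iterates satisfy $x^p=x^0$ for all $p$.
\end{theorem}
\pf
Let $B_\infty=v_1v_1^T+\sum_{i\ge2}f_iv_iv_i^T$ and $\lambda_\infty>0$ be the limits of $B$ and $\lambda$ as
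$\sigma_1\to\infty$. Let $T=\{1,\dots,k\}$ and $S=\{k+1,k+2\}$. Let $\Gamma$ be the set of remaining indices,
so that $|\Gamma|\ge k+2$. By counting dimensions, there is a unit vector $h$ supported in $T\cup S$ with
\begin{equation}\label{null}
v_1^Th=0,\qquad(B_\infty h)_T=0 .
\end{equation}
Put $d=B_\infty h$. Since $h\perp v_1$, we have $Bh=d$ for every $\sigma_1$.

Almost surely $v_1$ has no zero entry, and neither the range of $V$ nor its orthogonal complement contains a
nonzero vector supported in $T\cup S$. It follows that $d_\Gamma\ne0$ and $h_S^Td=h^TB_\infty h>0$, so
$h_S\ne0$. It also follows that the block of $B_\infty$ with rows $\overline S$ and columns $S$ has rank two.
The law of this block is invariant under rotations of the coordinates in $\overline S$, so its rows in $T$
have rank two almost surely. By \eqref{null}, $h_T\ne0$.

Set $x=h_S$ and $x^0=-h_T$. Then $u^0=x^0+\lambda d$, $u^0_T=x^0$ and $\|y-Au^0_T\|=\|Ah\|\le\sigma_2$. For a
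set $J\ne T$ of size $k$, as $\sigma_1\to\infty$,
\[
v_1^T(u^0_J-x)=v_1^T(u^0_J-u^0_T)\ \longrightarrow\
\psi_J:=\sum_{i\in T\setminus J}(v_1)_ih_i+\lambda_\infty\sum_{j\in J\setminus T}(v_1)_jd_j .
\]
If all $\psi_J$ are nonzero, then $\|y-Au^0_J\|\ge\sigma_1|v_1^T(u^0_J-x)|\to\infty$ for every $J\ne T$. In
that case $T$ is the unique optimal support for large $\sigma_1$, and $x^0$ is a fixed point.

It remains to show that this can be arranged almost surely. Let $Q$ act by independent uniform rotations on
the coordinates in $T$ and in $\Gamma$, and as the identity on $S$. Replacing $V$ by $QV$ preserves its law,
and $(Qv_1,Qh,Qd)$ then plays the role of $(v_1,h,d)$. Each $\psi_J$ becomes a real-analytic function on the
connected group $SO(k)\times SO(|\Gamma|)$. By Fubini's theorem, it suffices to show that this function is
not constant.

For nonzero $z,z'\in\R^N$ with $N\ge3$, the matrix $(zz'^T+z'z^T)/2$ is nonzero and has rank at most two, so
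its eigenvalues are not all equal. If $\Omega$ is a nonempty proper subset of the coordinates, then
$\sum_{i\in\Omega}(Qz)_i(Qz')_i$ takes as values on $SO(N)$ both the sum of the $|\Omega|$ largest
eigenvalues and the sum of the $|\Omega|$ smallest. So it is not constant. If $J\cap T\ne\emptyset$, apply
this to the subset $T\setminus J$ of $T$. Otherwise $1\le|J\cap\Gamma|\le k<|\Gamma|$, and we apply it to the
subset $J\cap\Gamma$ of $\Gamma$.
\epf

Take $\epsilon=0$, $k\ge12$ and $m\ge K\ell$. On the event of Theorem~\ref{main}, NTROT converges linearly
for the very matrix, signal and initial point at which NTOT does not move.

\medskip\noindent\textbf{Remark.}
It also matters that $\epsilon$ lies below the range $\epsilon>\sigma_1^2$ treated in \cite{MZ}. Suppose that
$\epsilon\ge\sigma_1^2$ and $\sigma_1\ge n^3\sigma_2$, so that $f_2\le2n^{-6}f_1$. Run NTROT from $x^0=0$ with
any $\lambda>0$. If $\lambda f_2\le1/n$, then a $2$-sparse $x\perp v_1$ gives $\|x^1\|\le\|x\|/n$. Otherwise
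$\lambda f_1\ge n^5/2$. With probability $1-O(n^{-1/2})$, all entries of $v_1$ are at least $n^{-2}$ in
magnitude. For $x=\mathbf e_i$ with $|(v_1)_i|\ge n^{-1/2}$, all entries of $u^0$ are then at least
$n^{5/2}/4$ in magnitude. Since some weight is at least $1/n$, we get $\|x^1\|\ge n^{3/2}/4$. So no stepsize
gives a contraction factor below $1-1/n$.

\section{Conclusion}

For right-rotationally invariant matrices, NTROT inherits the insensitivity of Newton's method to
conditioning, provided that the sparsity is overestimated by a factor larger than $3+2\sqrt2$. This factor is
exact for contraction at every step. The property is due to the convex relaxation, and NTOT does not have it.
Two questions are not settled here. One is whether NTROT still converges, without contracting at every step,
when $2<k/s<3+2\sqrt2$. The other is whether NTROTP has a guarantee free of the condition number when $k/s$
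is large.

\end{document}
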